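# When is robustness free? An exact law of robustness for Bregman divergence losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of robustness of Bubeck and Sellke, extended to Bregman divergence losses and vector-valued responses by Das, Batra and Srivastava, bounds from below the number of parameters that a Lipschitz model needs in order to overfit. But overfitting costs parameters even without a Lipschitz constraint, and Shannon's rate-distortion function gives that cost exactly. We ask when robustness adds anything to it. For Gaussian covariates in $\mathbb R^d$, a sample size $d^{k-1}\ll n\ll d^k$ and a parameter budget proportional to $n$, we determine the limit of the best training loss at each Lipschitz constant of order $\sqrt d$, for every Lipschitz Bregman loss. The formula gives the sharp constant in the law of robustness in this regime, and shows that the known bounds miss a factor $\sqrt k$. For responses with $1\ll N\ll d$ independent parts, we find the sharp threshold, at scale $\sqrt{kd/N}$, above which robustness costs no extra parameters. Whether the threshold is finite depends on the loss. For random binary labels it is finite for the cross-entropy and its multiples, and infinite for every other analytic Bregman divergence.

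## 1 Introduction

Neural networks are often trained until their loss falls below the noise level of the data, and they often have many more parameters than training samples. Bubeck and Sellke [1] proposed that robustness explains this excess. Given $n$ samples with $d$-dimensional isoperimetric covariates, a model with $p$ parameters can fit the data $\epsilon$ below the noise level only if its Lipschitz constant satisfies

$$L\gtrsim \epsilon\sqrt{\frac{nd}{p\log(JW/\epsilon)}}.\tag{1}$$

Here $W$ is the diameter of the parameter domain and $J$ is the Lipschitz constant of the parameterization. Das, Batra and Srivastava [2] extended this law from the square loss to Bregman divergence losses with vector-valued responses. In their unified law, the choice of loss affects only constants.

The usual reading of (1) is that robustness forces overparameterization. However, a model that fits random labels is a lossy code for those labels. Its size is therefore at least Shannon's rate-distortion bound, whether it is robust or not, and only the excess over that bound can be attributed to robustness. This raises a question:

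> *For which Bregman losses, response dimensions and Lipschitz constants is there any excess at all?*

Shannon's bound is proportional to $n$. To answer the question one needs the law of robustness, with its exact constant, for models whose size is proportional to $n$.

### 1.1 Our contribution

We answer the question for Gaussian covariates. We say that *robustness is free* if Lipschitz models attain the same limiting training loss as unconstrained models of the same size.

**Theorem 1.1 (informal; see Theorem 3.1, Corollary 4.1 and Theorem 5.1).** *Let the covariates have law $\mathcal N(0,\mathrm{Id}/d)$, and let $d^{k-1}\ll n\ll d^k$.*

1. *If $p\log(JW)\sim bn$ and $L=\lambda\sqrt d$, the best training loss over all model classes converges to the value $\mathcal E_{k,\lambda}(b)$ of a variational problem that involves neither $n$ nor $d$.*
2. *For random labels, a smooth loss and small $\epsilon$, the least Lipschitz constant at which such models can $\epsilon$-overfit is*
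$$L=(1+O(\epsilon))\,\frac{\epsilon}{v}\sqrt{\frac{k\,nd}{2p\log(JW)}},$$
*where $v^2$ is the mean squared gradient of the loss at the best constant prediction.*
3. *Suppose the response consists of $N$ independent random labels, with $1\ll N\ll d$ and $p\log(JW)\sim bnN$. Then robustness is free above, and is not free below, the threshold $L=a^*\sqrt{kd/N}$. The constant $a^*\le\infty$ depends only on the loss, the law of a label and $b$.*

For example, take $N$ fair binary labels, the logistic loss, and logits in $[-M,M]$. Without a Lipschitz constraint, $\epsilon$-overfitting takes $p\log(JW)\sim\epsilon nN$. The same budget suffices for $L$-Lipschitz logits if and only if

$$\epsilon\le\log2-\mathbb E\,H\Big(\operatorname{sigmoid}\big([L\sqrt{N/(kd)}\,G]_M\big)\Big).$$

Here $G$ is a standard Gaussian, $H$ is the binary entropy, and $[\cdot]_M$ denotes clipping to $[-M,M]$. When $N=d$, a bounded Lipschitz constant suffices. For the square loss on the same labels, in contrast, $a^*=\infty$.

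**Comparison with earlier laws.** The bound of [2] loses a factor of the response dimension. Peter [3] removed this loss for the square loss with noise independent of the covariate. Those results are nonasymptotic and hold for all isoperimetric covariates, but they have the form (1). Item 2 shows that (1) is not tight for Gaussian covariates: it misses the factor $\sqrt k$, which is roughly $\sqrt{\log n/\log d}$. This is consistent with the matching construction in [1, Remark 1.1], which needs $p\gtrsim n\log n$.

*Our proof technique.* The proofs in [1, 2] subtract a mean and apply concentration to what remains. We condition on much more than the mean. Polynomials of degree below $k$ have only $o(n)$ coefficients, so a bounded number of them cannot fit noise. We show that, conditionally on a bounded number of such polynomials, every Lipschitz function is distributed almost like a function of a Gaussian vector whose Lipschitz constant is smaller by the factor $\sqrt k$. A random code made of polynomials of degree $k$ gives the matching upper bound.

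*Remark on scope.* Our results are asymptotic, and the optimal classes are random codes with no efficient training procedure. For random labels, the lower bounds pass by composition to every covariate distribution that is a $1$-Lipschitz image of $\mathcal N(0,\mathrm{Id}/d)$.

### 1.2 Related work

**Laws of robustness.** Bubeck, Li and Nagaraj [4] conjectured the law for two-layer networks and used tensors to construct interpolants. Shmalo [5] treats two-layer networks with arbitrary weights. Wu, Huang and Zhang [6] and Peter [7] weaken the isoperimetric hypothesis. They also note that overfitting alone needs a number of parameters nearly proportional to $n$. Transitions at $n\approx d^k$ are familiar in kernel regression [8]; here they appear in an optimum over all model classes.

**Sources of the techniques.** De and Servedio [9] decompose a Gaussian polynomial into boundedly many nearly Gaussian ones; see also [10, 11, 12]. The first two steps of the proof of Lemma 3.2 are a compactness version of that idea, and its proof of Gaussianity follows Nualart and Ortiz-Latorre [13]. What we add is the degree-weighted Lipschitz bound on the outer function. Rate-distortion functions with a prescribed codebook law are surveyed in [14], and rate-distortion theory for Bregman divergences is studied in [15]. The linear rate-distortion function of the logarithmic loss is well known [16]. We also use the rejection sampling method of [17] and the decoupling argument of [18].

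## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$. Logarithms are natural. For random vectors $U,V$, the distance $W_1(U,V)$ is the supremum of $\mathbb E\chi(U)-\mathbb E\chi(V)$ over $1$-Lipschitz $\chi$. Constants denoted $C$ never depend on $n$, $d$ or $N$.

**Bregman divergence losses.** Responses lie in $\Omega$ and model outputs lie in $\Theta$, both fixed compact convex subsets of $\mathbb R^K$. Given a strictly convex $\phi$ and a link $h:\Theta\to\Omega$, the loss is

$$\ell(y,\theta)=D_\phi(y,h(\theta)),\qquad D_\phi(y,y')=\phi(y)-\phi(y')-\langle\nabla\phi(y'),y-y'\rangle .$$

The link is the identity if robustness is measured on predictions, and the softmax if it is measured on logits. We assume that $\ell$ is continuous, bounded by $B$, and $B$-Lipschitz in $\theta$. This covers the regression and classification settings of [2].

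**Realistic function classes.** As in [2], a class of maps $f_w:\mathbb R^d\to\Theta$ is *$(p,J)$-realistic* if $w$ ranges over a compact subset of $\mathbb R^p$ and $\sup_x|f_w(x)-f_{w'}(x)|\le J|w-w'|$. We always require that subset to have diameter at most $W$. The next lemma shows that $p\log(JW)$ is the right measure of size.

**Lemma 2.1.** *Let $JW\to\infty$ and $L\in(0,\infty]$.*

*(a) The $L$-Lipschitz members of a realistic class contain an $o(1)$-net, in the sup norm, of log-cardinality at most $(1+o(1))p\log(JW)$.*

*(b) For fixed $\delta>0$, every finite class of log-cardinality at most $(1-\delta)p\log(JW)$ is eventually contained in a realistic class.*

*Proof.* For (a), take a maximal $(\eta/J)$-separated set among the parameters of $L$-Lipschitz members. It has at most $(1+2JW/\eta)^p$ elements. Choose $\eta=1/\log(JW)$.

For (b), put $\rho=2\operatorname{diam}(\Theta)/J$. A ball of diameter $W$ contains at least $(W/2\rho)^p$ points at mutual distance at least $\rho$. Assign one such point $w_f$ to each $f$ in the class, fix $\theta_0\in\Theta$, and set
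$$f_w=\theta_0+\sum_f(1-2|w-w_f|/\rho)_+(f-\theta_0).$$
At most one term of the sum is nonzero at each $w$, so $f_w$ takes values in $\Theta$ and is $J$-Lipschitz in $w$. ∎

**Entropy and concentration.** Standard facts that we use without proof are in [19, 20]. The Donsker–Varadhan inequality states that

$$\mathrm{KL}(Q\|P)\ge\mathbb E_Q\zeta-\log\mathbb E_Pe^\zeta.\tag{2}$$

For bounded $\zeta$, equality holds exactly when $dQ\propto e^\zeta dP$. A $\kappa$-Lipschitz function $\zeta$ is sub-Gaussian with parameter $\kappa$ under $\gamma=\gamma_m$, so (2) gives

$$|\mathbb E_Q\zeta-\mathbb E_\gamma\zeta|\le\kappa\sqrt{2\mathrm{KL}(Q\|\gamma)},\qquad \mathbb E_Q(\zeta-\mathbb E_\gamma\zeta)^2\le4\kappa^2(\mathrm{KL}(Q\|\gamma)+1).\tag{3}$$

If $v_1,\dots,v_n$ are i.i.d. unit vectors in $\mathbb R^D$ with $\mathbb Ev_iv_i^\top=\mathrm{Id}/D$, the matrix Chernoff bound [21, Theorem 5.1.1] gives

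$$\mathbb E\Big\|\sum_iv_iv_i^\top\Big\|\le 2n/D+\log D.\tag{4}$$

**Wiener chaos.** We refer to [22] for the following facts. The space $L^2(\gamma_d)$ is the orthogonal sum of the Wiener chaoses. The $j$th chaos consists of the degree-$j$ Hermite polynomials $I_j(A)$ indexed by symmetric $j$-tensors $A$, and $\mathbb EI_j(A)^2=j!\|A\|_{\rm HS}^2$. If $g$ is in the $j$th chaos, then $\mathbb E\langle\nabla\zeta,\nabla g\rangle=j\,\mathbb E\zeta g$. Consequently a real $\lambda$-Lipschitz function is within $\lambda/\sqrt j$ in $L^2$ of a polynomial of degree at most $j$.

By hypercontractivity, the $L^2$ and $L^4$ norms of polynomials of bounded degree are equivalent, uniformly in $d$. Writing $\tilde\otimes_r$ for symmetrized contraction over $r$ indices, the product formula gives

$$\mathbb E\big[I_j(A)I_r(A')I_{j-r}(A'')\big]=j!\,\langle A,A'\otimes A''\rangle,\tag{5}$$

$$\langle\nabla I_j(A),\nabla I_i(A')\rangle=\sum_{r=1}^{\min(i,j)}r\cdot r!\binom ir\binom jrI_{i+j-2r}(A\,\tilde\otimes_rA').\tag{6}$$

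### 2.1 Overfitting

The samples $(X_i,Y_i)_{i\le n}$ are i.i.d., with $X_i\sim\mathcal N(0,\mathrm{Id}/d)$. Given $X_i$, the response has law $P(\cdot\mid\sigma)$, where $\sigma$ consists of the first $m_0$ coordinates of $\sqrt dX_i$. The integer $m_0$ and the kernel $P$ are fixed, and $P$ is Lipschitz in total variation. We call the case $m_0=0$ *random labels*.

Put $\hat\ell(f)=\frac1n\sum_i\ell(Y_i,f(X_i))$. As in [2], $f$ *$\epsilon$-overfits* if $\hat\ell(f)<\sigma_\phi^2-\epsilon$, where $\sigma_\phi^2=\mathbb ED_\phi(Y,\mathbb E[Y|X])$. We study

$$\mathrm{Opt}=\inf_{\mathcal F}\ \mathbb E\inf\{\hat\ell(f):f\in\mathcal F,\ f\text{ is }L\text{-Lipschitz}\},$$

where $\mathcal F$ ranges over $(p,J)$-realistic classes. By the bounded differences inequality, the inner infimum is within $B\sqrt{\log(2/\delta)/(2n)}$ of its mean with probability at least $1-\delta$. Statements about $\mathrm{Opt}$ are therefore also high-probability statements.

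For random labels, Shannon's distortion-rate function is

$$\mathcal E_\infty(b)=\inf\{\mathbb E\ell(Y,F):F\in\Theta,\ I(Y;F)\le b\}.$$

If $L=\infty$, $JW\to\infty$ and $p\log(JW)\sim bn$, then $\mathrm{Opt}\to\mathcal E_\infty(b)$ by Lemma 2.1 and Shannon's source coding theorem. Indeed, given the covariates, a finite class is a codebook for the labels. Conversely, functions with independent values on the cells of a sufficiently fine partition realize Shannon's random code.

The following quantity replaces $\mathcal E_\infty$ under a Lipschitz constraint.

**Definition 2.2.** Fix an integer $k\ge1$ and $\lambda>0$. A *profile* is a $\lambda$-Lipschitz map $\psi:\mathbb R^{m'}\times\mathbb R^m\to\Theta$, with $m'\ge m_0$ and $m$ arbitrary. Let $S\sim\gamma_{m'}$, and draw $Y$ from $P$ given the first $m_0$ coordinates of $S$. A *channel* is a Markov kernel $Q$ that draws $G\in\mathbb R^m$ given $(S,Y)$. Put

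$$\operatorname{cost}(Q)=\mathbb E\,\mathrm{KL}(Q_{S,Y}\|\gamma_m),\qquad\operatorname{loss}(\psi,Q)=\mathbb E\,\ell\big(Y,\psi(S,G/\sqrt k)\big),$$

$$\mathcal E_{k,\lambda}(b)=\inf\{\operatorname{loss}(\psi,Q):\operatorname{cost}(Q)\le b\}.$$

For $b>0$, the infimum is unchanged if we require $\operatorname{cost}(Q)<b$ and $\operatorname{Lip}(\psi)<\lambda$. To see this, replace $Q$ by $(1-\delta)Q+\delta\gamma_m$, and $\psi$ by $(1-\delta)\psi+\delta\theta_0$ with $\theta_0\in\Theta$. The loss changes by $O(\delta)$.

## 3 Proof of the main theorem

**Theorem 3.1.** *Fix $k\ge1$ and $\lambda,b>0$. Let $n,d,JW\to\infty$ with*
$$d^{k-1}=o(n),\qquad n=o(d^k),\qquad p\log(JW)/n\to b,\qquad L=\lambda\sqrt d.$$
*Then $\mathrm{Opt}\to\mathcal E_{k,\lambda}(b)$.*

**Remark.** Put $\epsilon_0=\sigma^2_\phi-\mathcal E_{k,\lambda}(b)$. If $\epsilon>\epsilon_0$, then for any realistic class, with probability tending to one, no $L$-Lipschitz member $\epsilon$-overfits. If $\epsilon<\epsilon_0$, then some realistic class, chosen before the samples are drawn, has such a member with probability tending to one.

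In the proofs we multiply the covariates by $\sqrt d$. Thus $X\sim\gamma_d$ and the Lipschitz bound is $\lambda$. The lower bound rests on the following description of Lipschitz functions.

**Lemma 3.2 (Regularity).** *For each $\eta>0$ there are a finite set $\mathcal P$ of profiles and, for each $d$, a set $\mathcal T_d$ of at most $\exp(C_\eta d^{k-1})$ maps on $\mathbb R^d$, with the following properties. The first $m_0$ coordinates of each $T\in\mathcal T_d$ are $x_1,\dots,x_{m_0}$. For every $\lambda$-Lipschitz $f:\mathbb R^d\to\Theta$ there are $\psi\in\mathcal P$ and $T\in\mathcal T_d$ such that*

$$W_1\Big((T(X),f(X)),\ (S,\psi(S,G/\sqrt k))\Big)\le\eta,\tag{7}$$

*where $S$ and $G$ are independent standard Gaussian vectors.*

*Proof.* We claim that there is an integer $R$ such that every $f$, in every dimension, satisfies (7) with error $2\eta$ for some $\psi$ and $T$ of the following kind:

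- the profile $\psi$ has $m'+m\le R$;
- $T$ consists of $x_1,\dots,x_{m_0}$ followed by polynomials of degree below $k$, and $\mathbb E|T(X)|^2\le R$.

Such profiles have a finite $\eta$-net in $L^1(\gamma)$, by the Arzelà–Ascoli theorem. Such maps $T$ lie in balls of dimension $O(d^{k-1})$, so they have an $\eta$-net in $L^2(\gamma_d)$ of size $\exp(O(d^{k-1}))$. The claim therefore gives the lemma with $4\eta$ in place of $\eta$.

Suppose the claim fails. For each $R$, choose a counterexample $f_R$ in some dimension $d_R$. Limits below are taken along a fixed nonprincipal ultrafilter, and we suppress the index $R$.

Let $\mathcal H$ be the Hilbert space of $L^2$-bounded sequences $g=(g_R)$, $g_R\in L^2(\gamma_{d_R})$, with inner product $\lim\mathbb Egg'$, modulo null sequences. Let $\mathcal H_j$ be the closed subspace of sequences in the $j$th chaos, and put $\mathcal H_{\le j}=\bigoplus_{i\le j}\mathcal H_i$. By hypercontractivity, multiplication $\mathcal H_{\le i}\times\mathcal H_{\le j}\to\mathcal H_{\le i+j}$ is well defined and continuous. For $j\ge1$, call $g\in\mathcal H_j$ *primitive* if it is orthogonal to every product $g'g''$ with $g'\in\mathcal H_r$, $g''\in\mathcal H_{j-r}$ and $0<r<j$.

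*Step 1: primitive elements generate.* We show by induction that products of primitive elements of total degree at most $j$, including the empty product, span a dense subspace of $\mathcal H_{\le j}$. Let $g\in\mathcal H_{\le j}$ be orthogonal to all of them. By the induction hypothesis, $g\in\mathcal H_j$. By the induction hypothesis and continuity of multiplication, $g$ is primitive. Hence $g$ is orthogonal to itself and vanishes.

Each coordinate of $f$ is within $\lambda/\sqrt j$ of $\mathcal H_{\le j}$. So there are primitive elements $g_1,\dots,g_q$, of degrees $j_1,\dots,j_q$, and a polynomial map $P_0$ such that $g=(g_1,\dots,g_q)$ satisfies

$$\lim\mathbb E|f-P_0(g)|^2\le\eta^2.\tag{8}$$

The primitive elements of each degree form a subspace, and every element of $\mathcal H_1$ is primitive. We may therefore take the $g_i$ orthonormal, with $g_i=x_i$ for $i\le m_0$.

*Step 2: their gradients are orthogonal and have constant length.* Let $I_j(A)$ be primitive and let $0<r<j$. Regard $A$ as a $d^r\times d^{j-r}$ matrix. Since $A$ is symmetric, its operator norm is attained on symmetric tensors. By (5) and primitivity, this norm tends to zero.

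Hence $\|A\otimes_rA'\|_{\rm HS}\to0$ for every bounded sequence $A'$. In (6), with $i\le j$, only the term $r=i=j$ can survive, and it equals the constant $j\,\mathbb E[I_j(A)I_j(A')]$. Thus

$$\langle\nabla g_i,\nabla g_l\rangle\to j_i\,\mathbf 1_{i=l}\quad\text{in }L^2.\tag{9}$$

*Step 3: the Lipschitz bound passes to the limit.* The laws of $(g,f)$ have bounded second moments, so they converge in $W_1$ to the law of a pair $(\Gamma,F)$. For $w\in\mathbb R^q$, put
$$V=\sum_i\frac{w_i}{j_i}\nabla g_i,\qquad|w|_*^2=\sum_i\frac{w_i^2}{j_i}.$$
By (9), $|V|^2\to|w|_*^2$ in $L^2$.

Let $\chi$ be smooth and bounded with bounded gradient, and let $\zeta$ be either $1$ or a coordinate of $f$. We have $\mathbb E\langle\nabla(\zeta\chi(g)),\nabla g_i\rangle=j_i\mathbb E[\zeta\chi(g)g_i]$. Multiplying by $w_i/j_i$, summing and using (9) gives

$$\mathbb E\big[\zeta\cdot(\langle w,g\rangle\chi(g)-\partial_w\chi(g))\big]=\mathbb E\big[\chi(g)\langle\nabla\zeta,V\rangle\big]+o(1).\tag{10}$$

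Take $\zeta=1$ and $\chi=e^{\mathrm i\langle\xi,\cdot\rangle}$. Then (10) shows that the characteristic function $\hat\mu$ of $\Gamma$ satisfies $\nabla\hat\mu(\xi)=-\xi\hat\mu(\xi)$. So $\Gamma\sim\gamma_q$.

Next put $\Psi(z)=\mathbb E[F\mid\Gamma=z]\in\Theta$. Apply (10) to all coordinates of $f$. Since the Jacobian of $f$ has norm at most $\lambda$,

$$\Big|\int\Psi(z)\big(\langle w,z\rangle\chi(z)-\partial_w\chi(z)\big)\,d\gamma_q(z)\Big|\le\lambda|w|_*\int|\chi|\,d\gamma_q .$$

Let $\omega$ be $\chi$ times the Gaussian density. The inequality then reads $|\int\Psi\,\partial_w\omega\,dz|\le\lambda|w|_*\int|\omega|\,dz$, and it holds for every smooth compactly supported $\omega$. By mollification, $\Psi$ has a version satisfying

$$|\Psi(z)-\Psi(z')|\le\lambda|z-z'|_* .\tag{11}$$

Conditional expectation minimizes mean square error, so (8) gives $\mathbb E|F-\Psi(\Gamma)|^2\le\eta^2$.

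Let $T$ consist of the $g_i$ with $i\le m_0$ or $j_i<k$, and split $\Gamma=(S,G)$ accordingly. All coordinates of $G$ have degree at least $k$. By (11), the map $\psi(\sigma,w)=\Psi(\sigma,\sqrt k\,w)$ is therefore $\lambda$-Lipschitz. The left side of (7) has limit at most $\eta$, and $\lim\mathbb E|T|^2\le q$. Thus $f_R$ is not a counterexample for some large $R$, which is a contradiction. ∎

For a profile $\psi$ and $t>0$, define the soft minimum

$$u(\sigma,y)=-t\log\int\exp\big(-\ell(y,\psi(\sigma,w/\sqrt k))/t\big)\,d\gamma_m(w).$$

We split the loss of $f$ into $u(T(X),Y)$ and a remainder. The first term depends on $f$ only through the pair $(\psi,T)$. The next lemma controls both terms.

**Lemma 3.3 (Decomposition).** *We have*

$$\mathbb Eu(S,Y)=\min_Q\{\operatorname{loss}(\psi,Q)+t\operatorname{cost}(Q)\}.\tag{12}$$

*If (7) holds and $t\ge\delta$, then*

$$\mathbb Eu(T(X),Y)\ge\mathbb Eu(S,Y)-C_\delta\eta,\qquad\mathbb E\exp\Big(\frac{u(T(X),Y)-\ell(Y,f(X))}t\Big)\le1+C_\delta\eta,\tag{13}$$

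*where $C_\delta$ does not depend on $\eta$, $f$, $T$ or $\psi$.*

*Proof.* Identity (12) is (2), with its equality case, for $\zeta=-\ell/t$.

The function $u$ takes values in $[0,B]$ and is $B\lambda$-Lipschitz in $\sigma$. Since $P$ is Lipschitz in total variation, the functions
$$\sigma\mapsto\int u(\sigma,y)\,P(dy|\sigma),\qquad(\sigma,\theta)\mapsto\int e^{(u(\sigma,y)-\ell(y,\theta))/t}\,P(dy|\sigma)$$
are $C_\delta$-Lipschitz. By the definition of $u$, the second has expectation $1$ at $(S,\psi(S,G/\sqrt k))$ when $S$ and $G$ are independent standard Gaussians. Now apply (7). ∎

The upper bound uses multilinear polynomials. Let $\mathcal Z\subset\mathbb R^{ks}$ be the product of $k$ unit spheres of $\mathbb R^s$. For a $q\times s^k$ matrix $A$ and $z=(z^1,\dots,z^k)\in\mathcal Z$, put

$$g_A(z)=A(z^1\otimes\dots\otimes z^k),\qquad\Lambda_\rho(A,z)=\sup_{z'\in\mathcal Z,\ 0<|z'-z|\le\rho}\frac{|g_A(z')-g_A(z)|}{|z'-z|}.$$

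The quantity $\Lambda_\rho(A,z)$ is a seminorm in $A$. It does not increase when rows of $A$ are replaced by zero.

**Lemma 3.4.** *As $s\to\infty$, the following hold with probability tending to one.*

*(a) Let $A$ have independent standard Gaussian entries. If $q=o(s)$ and $\rho\to0$, then $\Lambda_\rho(A,z)\le(1+o(1))\sqrt{ks}$ at any given $z$. If only $q=O(s)$, then $g_A$ is $O(\sqrt s)$-Lipschitz on $\mathcal Z$.*

*(b) Let $z_1,\dots,z_n$ be independent and uniform on $\mathcal Z$, with $n=o(s^k)$ and $\rho=O(s^{-1/2})$. Then $\sum_i\Lambda_\rho(A,z_i)^2\le o(s)\|A\|_{\rm HS}^2$ simultaneously for all $A$.*

*Proof.* Put $w=z'-z$. By multilinearity, $g_A(z')-g_A(z)$ is a sum over nonempty sets $V\subseteq[k]$. The term indexed by $V$ has $w^l$ in position $l$ for $l\in V$, and $z^l$ in the other positions.

(a) A union bound over nets of the $k+1$ unit spheres involved gives $\sup_{\mathcal Z}|g_A|\le C\sqrt{s+q}$. The second assertion follows by changing one factor at a time.

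For the first assertion, the same bound shows that the terms with $|V|\ge2$ contribute $O(\sqrt s|w|^2)$. So do the radial parts of the $w^l$ in the terms with $|V|=1$, because $\langle w^l,z^l\rangle=-|w^l|^2/2$. On the tangent space at $z$, the map $w\mapsto\sum_lz^1\otimes\dots\otimes w^l\otimes\dots\otimes z^k$ is an isometry. The remaining contribution is therefore given by a standard Gaussian $q\times k(s-1)$ matrix, whose norm is at most $(1+o(1))\sqrt{ks}$.

(b) Fix $V$ and put $v_i=\bigotimes_{l\notin V}z_i^l$. Let $A[v_i]$ denote the contraction of $A$ with $v_i$. At $z_i$, the term indexed by $V$ has norm at most $|w|^{|V|}\|A[v_i]\|_{\rm HS}$. Moreover,
$$\sum_i\|A[v_i]\|_{\rm HS}^2\le\|A\|_{\rm HS}^2\,\Big\|\sum_iv_iv_i^\top\Big\|.$$
By (4), the last factor has mean at most $2ns^{|V|-k}+k\log s=o(s^{|V|})$. Multiply by $\rho^{2|V|-2}=O(s^{1-|V|})$, sum over $V$, and apply Markov's inequality. ∎

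Now fix a channel $Q$ of finite cost, and put $s=\lfloor(d-m')/k\rfloor$. For $x\in\mathbb R^d$, let $S(x)$ be its first $m'$ coordinates, and let $x^1,\dots,x^k$ be the next $k$ groups of $s$ coordinates. Put $z(x)=(x^l/|x^l|)_{l\le k}$ and $z_i=z(X_i)$.

Let $\Phi$ be the $n\times s^k$ matrix with rows $z_i^1\otimes\dots\otimes z_i^k$. Put $\Xi=\Phi\Phi^\top$, and take a polar decomposition $\Phi=\Xi^{1/2}U$ with $UU^\top=\mathrm{Id}$. Draw $G_i\sim Q_{S(X_i),Y_i}$ independently, and let $\mathbf G$ be the matrix with columns $G_i$. Finally, let $A_0$ be an independent standard Gaussian $m\times s^k$ matrix, and define

$$A^*=A_0+(\mathbf G-A_0U^\top)U.\tag{14}$$

Thus $A^*U^\top=\mathbf G$, and $A^*$ agrees with $A_0$ on the kernel of $U$.

**Lemma 3.5.** *(a) We have $\mathbb E\|A^*-A_0\|_{\rm HS}^2=O(n)$ and $\mathbb E\sum_i|g_{A^*}(z_i)-G_i|^2=o(n)$.*

*(b) For every $c>\operatorname{cost}(Q)$, one can extend the probability space by a list $\mathcal C$ of $\lceil e^{cn}\rceil$ matrices, independent of the samples, such that $\mathbb P(A^*\in\mathcal C)\to1$.*

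*Proof.* (a) By (3), $\mathbb E|G_1|^2<\infty$. Since $A_0U^\top$ is a standard Gaussian $m\times n$ matrix, the first bound follows.

The vectors $g_{A^*}(z_i)$ are the columns of $A^*\Phi^\top=\mathbf G\Xi^{1/2}$. The matrix $\Xi$ is independent of $\mathbf G$ and has unit diagonal. The off-diagonal entries in each column are uncorrelated, with mean zero and variance $s^{-k}$. Using $\Xi^{1/2}-\mathrm{Id}=(\Xi-\mathrm{Id})(\Xi^{1/2}+\mathrm{Id})^{-1}$, we get
$$\mathbb E\|\mathbf G(\Xi^{1/2}-\mathrm{Id})\|_{\rm HS}^2\le\mathbb E\|\mathbf G(\Xi-\mathrm{Id})\|_{\rm HS}^2\le n^2s^{-k}\,\mathbb E|G_1|^2=o(n).$$

(b) Given the samples, the law of $A^*$ has density
$$\beta(A)=\prod_i\frac{dQ_{S(X_i),Y_i}}{d\gamma_m}\big((AU^\top)_i\big)$$
with respect to the standard Gaussian law. Choose $c'$ with $\operatorname{cost}(Q)<c'<c$. The variable $\log\beta(A^*)$ is a sum of $n$ i.i.d. integrable variables of mean $\operatorname{cost}(Q)$. Hence $\pi=\mathbb P(\beta(A^*)\le e^{c'n}\mid\text{samples})$ tends to $1$ in probability.

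Let $\mathcal C$ consist of independent standard Gaussian matrices. Accept each $A\in\mathcal C$ independently with probability $e^{-c'n}\beta(A)\mathbf 1\{\beta(A)\le e^{c'n}\}$. Given the samples, none is accepted with probability at most $\exp(-\pi e^{(c-c')n})$. Otherwise, the first accepted matrix has the law of $A^*$ conditioned on an event of probability $\pi$. Couple it maximally with $A^*$, conditionally on the samples. ∎

*Proof of Theorem 3.1.* **Lower bound.** By Lemma 2.1(a), it suffices to consider a finite class $\mathcal F$ of $\lambda$-Lipschitz functions with $\log|\mathcal F|\le(b+o(1))n$. Fix $\delta\in(0,1)$, choose $\eta$ with $C_\delta\eta\le\delta$, and assign to each $f\in\mathcal F$ a pair $(\psi,T)$ by Lemma 3.2.

For a fixed profile $\psi$, the least loss at cost at most $b'$ is a convex function of $b'\ge0$ with values in $[0,B]$. It has a subgradient $-t_1$ at $b$, with $0\le t_1\le B/b$. Define $u$ for this profile using $t=t_1+\delta$. By (12),
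$$\mathbb Eu(S,Y)\ge\mathcal E_{k,\lambda}(b)+t_1b .$$

There are only $\exp(O(d^{k-1}))=e^{o(n)}$ pairs $(\psi,T)$. By (13), Hoeffding's inequality and a union bound, with probability tending to one all the assigned pairs satisfy
$$\frac1n\sum_iu(T(X_i),Y_i)\ge\mathcal E_{k,\lambda}(b)+t_1b-2\delta .$$
For each $f$, Markov's inequality and (13) give
$$\mathbb P\Big(\hat\ell(f)\le\frac1n\sum_iu(T(X_i),Y_i)-t(b+2\delta)\Big)\le(1+\delta)^ne^{-(b+2\delta)n}\le e^{-(b+\delta)n}.$$
Take a union bound over $\mathcal F$. With probability tending to one, every $f\in\mathcal F$ has $\hat\ell(f)\ge\mathcal E_{k,\lambda}(b)-O(\delta)$. Since $\delta$ is arbitrary, $\liminf\mathrm{Opt}\ge\mathcal E_{k,\lambda}(b)$.

**Upper bound.** Take a profile with $\operatorname{Lip}(\psi)<\lambda$ and a channel with $\operatorname{cost}(Q)<c<b$. Choose $\eta\in(0,1/2)$ with $\operatorname{Lip}(\psi)\frac{1+\eta}{1-\eta}\le\lambda$, and put $\rho=2\operatorname{diam}(\Theta)/(\lambda\sqrt s)$. For each $m\times s^k$ matrix $A$, define

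$$\mathcal X_A=\Big\{x:\ \min_l|x^l|\ge(1-\eta)\sqrt s,\ \ \Lambda_\rho(A,z(x))\le(1+\eta)\sqrt{ks}\Big\},$$

$$f_A(x)=\psi\big(S(x),g_A(z(x))/\sqrt k\big)\qquad(x\in\mathcal X_A).$$

We check that $f_A$ is $\lambda$-Lipschitz on $\mathcal X_A$. There is nothing to prove for points at distance at least $\operatorname{diam}(\Theta)/\lambda$. For closer points $x,x'$, write $\tilde x=(x^1,\dots,x^k)$. Projection onto a ball is a contraction, so
$$|z(x)-z(x')|\le\frac{|\tilde x-\tilde x'|}{(1-\eta)\sqrt s}\le\rho .$$
It follows that $|g_A(z(x))-g_A(z(x'))|/\sqrt k\le\frac{1+\eta}{1-\eta}|\tilde x-\tilde x'|$. Since $S(x)$ and $\tilde x$ use disjoint coordinates, the Lipschitz bound holds.

By Kirszbraun's theorem, followed by projection onto $\Theta$, the map $f_A$ extends to a $\lambda$-Lipschitz map $\mathbb R^d\to\Theta$ that depends only on $A$. It satisfies

$$\hat\ell(f_A)\le\frac1n\sum_i\ell\big(Y_i,\psi(S(X_i),g_A(z_i)/\sqrt k)\big)+\frac Bn\#\{i:X_i\notin\mathcal X_A\}.\tag{15}$$

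Take $A=A^*$. By Lemma 3.5(a), the first term has expectation $\operatorname{loss}(\psi,Q)+o(1)$. For the second term, the norm condition in $\mathcal X_A$ fails at $X_i$ with probability $o(1)$, and
$$\Lambda_\rho(A^*,z_i)\le\Lambda_\rho(A_0,z_i)+\Lambda_\rho(A^*-A_0,z_i).$$
By Lemma 3.4(a), the first summand exceeds $(1+\eta/2)\sqrt{ks}$ with probability $o(1)$. By Lemmas 3.4(b) and 3.5(a), the squares of the second summands add up to $o(ns)$ with probability tending to one. So the second term of (15) has expectation $o(1)$.

The right side of (15) is at most $2B$. By Lemma 3.5(b), its minimum over $A\in\mathcal C$ therefore has expectation at most $\operatorname{loss}(\psi,Q)+o(1)$. As $\mathcal C$ is independent of the samples, some fixed list does equally well. By Lemma 2.1(b), the corresponding functions $f_A$ lie in a realistic class. Hence $\limsup\mathrm{Opt}\le\operatorname{loss}(\psi,Q)$, and we take the infimum over $\psi$ and $Q$. ∎

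## 4 Specializing the result to particular losses

In this section the labels are random and $a=\lambda/\sqrt k$. The proofs are in Appendix A. We begin with the sharp constant.

**Corollary 4.1 (Sharp law for small $\epsilon$).** *Suppose that $\nabla_\theta\ell$, taken in the affine hull of $\Theta$, is Lipschitz in $\theta$, uniformly in $y$. Suppose that $h(\theta_0)=\mathbb EY$ for some $\theta_0$ in the relative interior of $\Theta$, and that $\mathbb E\ell(Y,\theta)\ge\sigma_\phi^2+c|\theta-\theta_0|^2$ for some $c>0$. Let $v^2=\mathbb E|\nabla_\theta\ell(Y,\theta_0)|^2>0$. Then, for fixed $b$ and $\lambda\to0$,*
$$\sigma_\phi^2-\mathcal E_{k,\lambda}(b)=\lambda v\sqrt{2b/k}+O(\lambda^2).$$

Solving for $\lambda$ gives item 2 of Theorem 1.1. For the square loss, $v=2\sigma_\phi$. For the cross-entropy with positive class probabilities $\pi_1,\dots,\pi_K$ and logits summing to zero, $v^2=1-\sum_j\pi_j^2$. The dimension $K$ enters the leading term only through $v$.

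We now turn to the question of when robustness is free, that is, when $\mathcal E_{k,\lambda}(b)=\mathcal E_\infty(b)$. Call $b>0$ *nondegenerate* if $\mathcal E_\infty(b)>\inf\mathcal E_\infty$, so that a larger unconstrained model would have smaller loss.

**Corollary 4.2 (Threshold for the cross-entropy).** *Let $Y$ be uniform on $\{0,1\}$, let $\Theta=[-M,M]$, let $h$ be the sigmoid, and let $\ell$ be the logistic loss. If $0<b<\log2-H(h(M))$, then $\mathcal E_\infty(b)=\log2-b$, and robustness is free if and only if*
$$b\le\epsilon^*(a):=\log2-\mathbb EH\big(h([aG]_M)\big),\qquad G\sim\gamma_1 .$$

The existence of a finite threshold singles out this loss.

**Corollary 4.3 (Only the cross-entropy).** *Let $Y\in\{0,1\}$ be nonconstant, let $\Theta$ be an interval, let $h:\Theta\to[0,1]$ be continuous and strictly increasing, and let $\phi$ be $C^2$ on $(0,1)$. If robustness is free for some $k$, $\lambda$ and nondegenerate $b$, then there is $t>0$ such that*
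$$\phi''(x)=\frac{t}{x(1-x)}$$
*on some open interval. If $\phi$ is also analytic on $(0,1)$, then $D_\phi$ is $t$ times the cross-entropy.*

In particular, for the square loss on binary labels, robustness has a strictly positive price at every finite $\lambda$.

## 5 Extension to many outputs

Now let each response consist of $N$ i.i.d. labels $Y_i^1,\dots,Y_i^N$ with law $P$, independent of $X_i$. A model is a map $f=(f_1,\dots,f_N):\mathbb R^d\to\Theta^N$. Its training loss is
$$\hat\ell(f)=\frac1{nN}\sum_{i,j}\ell(Y_i^j,f_j(X_i)),$$
which is the Bregman loss generated by $\frac1N\sum_j\phi(y^j)$. We measure $L$ and $J$ in the norm $|\cdot|/\sqrt N$, so that outputs have bounded size. The regime is that of Theorem 3.1, except that

$$\frac{p\log(JW)}{nN}\to b,\qquad L=a\sqrt{\frac{kd}N}.$$

Lemma 2.1 is unchanged, and the unconstrained optimum still tends to $\mathcal E_\infty(b)$. After rescaling the covariates as before, the constraint says that $f$ is $\lambda$-Lipschitz in the Euclidean norm, where $\lambda=a\sqrt k$.

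Let $\bar{\mathcal E}_a$ be the convex envelope of $\mathcal E_{1,a}$ on $[0,\infty)$. For random labels, $\mathcal E_{1,a}$ can be computed with $m'=0$, by absorbing $S$ into $G$. We have

$$\mathcal E_\infty\le\bar{\mathcal E}_a\le\mathcal E_{k,\lambda}\le\mathcal E_{1,a}.\tag{16}$$

The last inequality comes from profiles with $m'=0$. The middle one follows by conditioning on $S$ and applying Jensen's inequality. The first follows from the convexity of $\mathcal E_\infty$ and the identity, valid when $m'=0$,

$$\operatorname{cost}(Q)=I(Y;G)+\mathrm{KL}(\operatorname{law}(G)\|\gamma_m).\tag{17}$$

**Theorem 5.1.** *Let $b$ be nondegenerate.*

1. *If $\bar{\mathcal E}_a(b)>\mathcal E_\infty(b)$, then $\liminf\mathrm{Opt}>\mathcal E_\infty(b)$, for every choice of $N=N(n)$.*
2. *If $\bar{\mathcal E}_a(b)=\mathcal E_\infty(b)$, $N\to\infty$ and $N=o(d)$, then $\mathrm{Opt}\to\mathcal E_\infty(b)$.*

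Since $\bar{\mathcal E}_a$ is nonincreasing in $a$, this proves item 3 of Theorem 1.1, with
$$a^*=\inf\{a:\bar{\mathcal E}_a(b)=\mathcal E_\infty(b)\}.$$
Appendix A proves Corollaries 4.2 and 4.3 for this criterion as well. They therefore hold unchanged for $1\ll N\ll d$ outputs.

At a nondegenerate $b$, the convex function $\mathcal E_\infty$ has a subgradient $-t_0<0$. Every $\Theta$-valued random variable $F$ then satisfies

$$\mathbb E\ell(Y,F)+t_0I(Y;F)\ge\mathcal E_\infty(b)+t_0b.\tag{18}$$

Call a channel *balanced* if $m'=0$ and the marginal law of $G$ is $\gamma_m$.

**Lemma 5.2.** *Suppose that $b$ is nondegenerate and $\bar{\mathcal E}_a(b)=\mathcal E_\infty(b)$. For each $\delta>0$ there are weights $\alpha_1,\alpha_2\ge0$ of sum one, maps $\psi_1,\psi_2:\mathbb R^m\to\Theta$ with Lipschitz constants below $a$, and balanced channels $Q_1,Q_2$ of finite cost, such that*
$$\sum_r\alpha_r\operatorname{cost}(Q_r)<b,\qquad\sum_r\alpha_r\,\mathbb E_{Q_r}\ell(Y,\psi_r(G))\le\mathcal E_\infty(b)+\delta .$$

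*Proof.* By the definition of the convex envelope, there are two pairs, not necessarily balanced, with average cost at most $b$ and average loss at most $\mathcal E_\infty(b)+\delta'$. By (17) and (18), the average of $\mathrm{KL}(\operatorname{law}(G)\|\gamma_m)$ is at most $\delta'/t_0$.

Pass each $G$ through the kernel of a maximal coupling of its law with $\gamma_m$. The new channels are balanced. Their costs are no larger, by (17) and data processing. By Pinsker's inequality, the average loss grows by at most $B\sqrt{\delta'/(2t_0)}$. Finally, make the constraints strict as after Definition 2.2, which preserves balance, and take $\delta'$ small. ∎

*Proof of Theorem 5.1, part 2.* Shannon's converse gives $\liminf\mathrm{Opt}\ge\mathcal E_\infty(b)$. For the upper bound, assign the first pair of Lemma 5.2 to $\lfloor\alpha_1N\rfloor$ outputs and the second pair to the rest. Write $\psi^{(j)}$ for the map assigned to output $j$.

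For each $j$, construct $A_j^*$ by (14) and a list $\mathcal C_j$ by Lemma 3.5(b), independently over $j$ given the samples. Add the zero matrix to each list. Let $\mathcal C$ be the set of $mN\times s^k$ matrices obtained by stacking one matrix from each list. This set is independent of the samples. If the exponents $c$ are close enough to the costs, then $\limsup\log|\mathcal C|/(nN)<b$.

Define $\mathcal X_A$ as before, with $\eta$ sufficiently small and with $\rho=2\operatorname{diam}(\Theta)\sqrt{N/s}/\lambda$, which tends to zero. On $\mathcal X_A$ put
$$f_A(x)=\big(\psi^{(j)}(g_{A_j}(z(x)))\big)_{j\le N}.$$
The argument of Section 3, with $\sqrt N\operatorname{diam}(\Theta)$ in place of $\operatorname{diam}(\Theta)$, shows that $f_A$ has a $\lambda$-Lipschitz extension with values in $\Theta^N$.

The channels are balanced and the labels are independent of each other and of the covariates. Hence, given the covariates, the stacked matrix $A^*$ is *exactly* standard Gaussian. Lemma 3.4(a), with $q=mN=o(s)$, gives $\mathbb P(X_i\notin\mathcal X_{A^*})\to0$.

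Obtain $\tilde A$ from $A^*$ by replacing with zero every block $A_j^*\notin\mathcal C_j$. Then $\tilde A\in\mathcal C$ and $\mathcal X_{\tilde A}\supseteq\mathcal X_{A^*}$, and the expected fraction of replaced blocks is $o(1)$. By Lemma 3.5(a), the analogue of the right side of (15) at $\tilde A$ has expectation at most $\mathcal E_\infty(b)+\delta+o(1)$. Fix a good realization of $\mathcal C$, apply Lemma 2.1(b), and let $\delta\to0$. ∎

**Remark.** For the logistic loss, the proof of Corollary 4.2 gives a single optimal pair, with $m=1$ and a balanced channel. If $N=d$, the last assertion of Lemma 3.4(a) lets us repeat the argument with $\rho=\infty$ and with $C\sqrt s$ in place of $(1+\eta)\sqrt{ks}$. Thus, with $d$ binary outputs, models with a *bounded* Lipschitz constant attain Shannon's bound.

For part 1 the idea is as follows. A model that attains Shannon's bound spends all its information on the labels, so it carries almost none about the covariates. The regularity lemma can then be applied to each output separately.

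*Proof of Theorem 5.1, part 1.* Suppose that $\liminf\mathrm{Opt}\le\mathcal E_\infty(b)$. Along a subsequence, there are then finite classes $\mathcal F$ of $\lambda$-Lipschitz maps with
$$\log|\mathcal F|\le(b+o(1))nN,\qquad\mathbb E\min_{\mathcal F}\hat\ell\le\mathcal E_\infty(b)+o(1).$$
Let $-t_1\le0$ be a subgradient of $\bar{\mathcal E}_a$ at $b$. Fix $\delta,\eta>0$ and put $t=t_1+\delta$. Write $\mathbf X$ and $\mathbf Y$ for all the covariates and all the labels.

*Step 1: fixing the profiles.* Apply Lemma 3.2 to each output $f_j$, and partition $\mathcal F$ according to the resulting pairs $(\psi_j,T_j)_{j\le N}$. There are $e^{o(nN)}$ cells.

The minimum of $\hat\ell$ over a cell is $B\lambda/\sqrt{nN}$-Lipschitz in $\mathbf X$, and changing one label changes it by at most $B/(nN)$. It is therefore sub-Gaussian with parameter $O(1/\sqrt{nN})$. By the maximal inequality for sub-Gaussian variables, some cell has expected minimum at most $\mathcal E_\infty(b)+o(1)$. Let $\hat f$ be a minimizer in that cell, and put
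$$r=\frac{I(\hat f;\mathbf X)}{nN},\qquad b'=\frac{I(\hat f;\mathbf Y\mid\mathbf X)}{nN}.$$
By the chain rule, $r+b'\le b+o(1)$.

*Step 2: $r\to0$.* The labels are independent of each other and of $\mathbf X$. Hence
$$\sum_{i,j}I(\hat f_j(X_i);Y_i^j)\le\sum_{i,j}I(\hat f;Y_i^j\mid\mathbf X)\le b'nN.\tag{19}$$
Averaging (18) over $i$ and $j$ gives
$$\mathbb E\hat\ell(\hat f)\ge\mathcal E_\infty(b)+t_0(b-b')\ge\mathcal E_\infty(b)+t_0r-o(1).$$
So $r\to0$.

*Step 3: decoupling.* Let $f'$ be an independent copy of $\hat f$. Define
$$Z_j(x,y)=\mathbb Ee^{-\ell(y,f'_j(x))/t},\qquad c_j(x,\theta)=\int\frac{e^{-\ell(y,\theta)/t}}{Z_j(x,y)}\,P(dy),$$
and put $\Sigma(\mathbf X,f)=\sum_{i,j}\log c_j(X_i,f_j(X_i))$.

Apply (2) to the law of $Y_i^j$ given $(\mathbf X,\hat f)$, with $\zeta(y)=-\ell(y,\hat f_j(X_i))/t-\log Z_j(X_i,y)$. Summing and using (19), we obtain

$$\mathbb E\hat\ell(\hat f)+tb'\ge\frac1N\sum_j\mathbb E[-t\log Z_j(X,Y)]-\frac t{nN}\,\mathbb E\Sigma(\mathbf X,\hat f),\tag{20}$$

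where $X\sim\gamma_d$ and $Y\sim P$ are independent.

We first bound the last term. For every $x$ we have $\mathbb Ec_j(x,f'_j(x))=1$, so Jensen's inequality gives $\mathbb E\Sigma(\mathbf X,f')\le0$. Since $\ell$ is bounded and Lipschitz,
$$|\log c_j(x,f_j(x))-\log c_j(x',f_j(x'))|\le C|f_j(x)-f_j(x')|+C\,\mathbb E|f'_j(x)-f'_j(x')|.$$
By the Cauchy–Schwarz inequality, $\Sigma(\cdot,f)$ is thus $C\sqrt{nN}$-Lipschitz for each $f\in\mathcal F$. Applying (3) to the law of $\mathbf X$ given $\hat f$ yields
$$\mathbb E\Sigma(\mathbf X,\hat f)\le\mathbb E\Sigma(\mathbf X,f')+CnN\sqrt{2r}\le o(nN).$$

For the first term on the right of (20), let $u_j$ be the soft minimum associated with $\psi_j$ and $t$. The second inequality of (13) holds for the $j$th output of every member of the cell. Averaging it over $f'$ gives
$$\mathbb E\big[e^{u_j(T_j(X),Y)/t}Z_j(X,Y)\big]\le1+C_\delta\eta .$$
By Jensen's inequality, the first inequality of (13), and then (12) and (16),
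$$\mathbb E[-t\log Z_j(X,Y)]\ge\mathbb Eu_j(S,Y)-(1+t)C_\delta\eta\ge\bar{\mathcal E}_a(b)+t_1b-(1+t)C_\delta\eta .$$

Substituting both bounds into (20) and letting $n\to\infty$, we get
$$\mathcal E_\infty(b)+\delta b\ge\bar{\mathcal E}_a(b)-(1+t)C_\delta\eta .$$
Let $\eta\to0$ and then $\delta\to0$. This gives $\bar{\mathcal E}_a(b)\le\mathcal E_\infty(b)$, contrary to the hypothesis. ∎

## 6 Discussion

We determined the exact law of robustness for models whose size is proportional to the number of samples, and the threshold above which robustness costs no extra parameters. At this precision, Bregman divergences no longer behave alike: on binary labels, the cross-entropy has a finite threshold and the square loss does not. Three questions remain open.

1. We exclude the critical windows $n\asymp d^k$, in which the Gram matrix $\Xi$ is no longer close to the identity. How does the optimal loss pass from $\mathcal E_{k,\lambda}$ to $\mathcal E_{k+1,\lambda}$?
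2. For $N\to\infty$, we show that robustness has a positive price below the threshold, but we do not compute that price. What is it, and where is the threshold when $N\asymp d$?
3. Can a standard architecture, trained efficiently, attain $\mathcal E_{k,\lambda}$?

## A Proofs of the corollaries

*Proof of Corollary 4.1.* Take a profile and a channel of cost at most $b$. Put
$$F=\psi(S,G/\sqrt k),\qquad\theta(S)=\int\psi(S,w/\sqrt k)\,d\gamma_m(w),\qquad\tau^2=\mathbb E|\theta(S)-\theta_0|^2 .$$
Applying (3) in each direction gives
$$\big|\mathbb E[F-\theta(S)\mid S,Y]\big|\le a\sqrt{2\mathrm{KL}(Q_{S,Y}\|\gamma_m)},\qquad\mathbb E|F-\theta(S)|^2\le4Ka^2(b+1).$$
Expand $\ell(Y,\cdot)$ at $\theta(S)$. By the Cauchy–Schwarz inequality and the independence of $S$ and $Y$,
$$\mathbb E\ell(Y,F)\ge\sigma_\phi^2+c\tau^2-a\sqrt{2b}\,(v+C\tau)-O(a^2)\ge\sigma_\phi^2-av\sqrt{2b}-O(a^2).$$

Conversely, identify the affine hull of $\Theta$ with $\mathbb R^m$. Let $F$ be the projection of $\theta_0+aG$ onto $\Theta$, and take
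$$Q_y=\mathcal N\big(-\sqrt{2b}\,\nabla_\theta\ell(y,\theta_0)/v,\ \mathrm{Id}\big).$$
This channel has cost $b$. Since $\theta_0$ is an interior point, $\mathbb E|F-\theta_0-aG|=O(a^2)$. Expanding at $\theta_0$ gives $\mathbb E\ell(Y,F)=\sigma_\phi^2-av\sqrt{2b}+O(a^2)$. ∎

For the other two corollaries, we prove sufficiency for $\mathcal E_{1,a}$ and necessity for $\bar{\mathcal E}_a$. By (16), this covers both one output and many outputs.

**Lemma A.1.** *Let $\Theta$ be an interval, let $b$ be nondegenerate, and suppose that $\bar{\mathcal E}_a(b)=\mathcal E_\infty(b)$. Then some pair $(Y,F)$ attains equality in (18) and has the following properties:*

- *$\mathbb E\ell(Y,F)\le\mathcal E_\infty(b)$;*
- *$F$ has the law of $\psi(G)$, where $G\sim\gamma_1$ and $\psi:\mathbb R\to\Theta$ is nondecreasing and $a$-Lipschitz.*

*Proof.* Apply Lemma 5.2 with $\delta\to0$, and let $F_r=\psi_r(G)$ under $Q_r$. By the Gaussian isoperimetric inequality, $F_r$ has the law of a nondecreasing $a$-Lipschitz function of one standard Gaussian. Such laws on $\Theta$ form a compact set, by the Arzelà–Ascoli theorem.

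Pass to a subsequence along which the weights and the laws of $(Y,F_r)$ converge. Some $r$ with positive limiting weight has limiting loss at most $\mathcal E_\infty(b)$. The two deficits in (18) are nonnegative, and their weighted average is at most $\delta$. So the deficit of this $r$ tends to zero. By lower semicontinuity of mutual information, the limit attains equality. ∎

*Proof of Corollary 4.2.* For any $F$,
$$\mathbb E\ell(Y,F)+I(Y;F)=\log2+\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y|F)\,\|\operatorname{Bernoulli}(h(F))\big).\tag{21}$$
Hence $\mathcal E_\infty(b)\ge\log2-b$.

The function $\epsilon^*$ increases continuously from $0$ to $\log2-H(h(M))$, so $b=\epsilon^*(a')$ for some $a'$. Let $G\sim\gamma_1$ and $F=[a'G]_M$, and draw $Y$ with $\mathbb P(Y=1|G)=h(F)$. By symmetry, $Y$ is uniform. The law of $G$ given $Y$ is a balanced channel of cost $b$ and loss $\log2-b$. This proves that $\mathcal E_\infty(b)=\log2-b$, and that robustness is free when $b\le\epsilon^*(a)$.

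For the converse, note that $t_0=1$, and take $(Y,F)$ and $\psi$ from Lemma A.1. By (21), $\mathbb P(Y=1|F)=h(F)$. Put $U=h(\psi(G))$ and $U^*=h([aG]_M)$. Then
$$\mathbb EU=\mathbb EU^*=\tfrac12,\qquad\mathbb EH(U)=\mathbb E\ell(Y,F)\le\log2-b .$$
The function $g\mapsto ag-\psi(g)$ is nondecreasing and has a zero $g_0$. Put $u_0=h(\psi(g_0))$. Both $U^*-U$ and $U-u_0$ are nonnegative when $G\ge g_0$, and nonpositive when $G\le g_0$. By concavity of $H$ and equality of the means,
$$\mathbb EH(U^*)-\mathbb EH(U)\le\mathbb E\big[(H'(U)-H'(u_0))(U^*-U)\big]\le0 .$$
Thus $\log2-\epsilon^*(a)\le\log2-b$, as required. ∎

*Proof of Corollary 4.3.* Take $(Y,F)$ from Lemma A.1. Let $\nu$ be the law of $F$, and put $t=t_0$. By (18), a constant prediction has loss at least $\mathcal E_\infty(b)+tb$, so $F$ is not constant. As $F$ is distributed as a continuous function of a Gaussian, the support of $h(F)$ is an interval of positive length.

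The law of $F$ given $Y=y$ must be proportional to $e^{-\ell(y,\theta)/t}\nu(d\theta)$. Otherwise, by the equality case of (2), replacing it by this law would strictly lower $\mathbb E\ell+t\,\mathbb E\,\mathrm{KL}(\operatorname{law}(F|Y)\|\nu)$. Mutual information is at most this averaged divergence, so that would contradict (18).

The two conditional laws average to $\nu$. By continuity, there are therefore constants $\kappa_0,\kappa_1>0$ such that the functions $q_y(x)=\kappa_ye^{-D_\phi(y,x)/t}$ satisfy $q_0+q_1=1$ on the support of $h(F)$. By strict convexity, $\phi''>0$ on some open subinterval. There,
$$q_y'(x)=q_y(x)\,(y-x)\,\phi''(x)/t .$$
The equation $q_0'+q_1'=0$ gives $(1-x)q_1=xq_0$, and so $q_1(x)=x$. Substituting this into the formula for $q_1'$ gives $1=x(1-x)\phi''(x)/t$.

If $\phi$ is analytic, this identity extends to $(0,1)$. Then $\phi=-tH$ up to an affine function, and $D_\phi$ is $t$ times the cross-entropy. ∎
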